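# Learn to Bid from Prices Alone: Full-Information Regret for a Price-Maker Wind Power Producer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wind power producer (WPP) that is large enough to move prices must learn how they respond to its bids. Treated as a Lipschitz bandit with $d$ context variables, this task has worst-case regret of order $T^{(d+2)/(d+3)}$. However, a volume bid enters the market clearing only through the power balance, where it is added to a random net load. We ask whether these unobserved shocks can do the exploring when neither their distribution nor the merit order is known. We show that they can. An algorithm that sees only clearing prices and its own generation achieves regret $\tilde O(T^{(d+1)/(d+2)})$, hence $\tilde O(\sqrt T)$ without contexts, for any fixed number of market stages. In each stage, either the merit order or the shock distribution may be highly irregular. The rate is optimal even under full information. The bandit rate returns if only revenue is observed, if step merit orders are allowed, or if prices deviate from the model by $T^{-1/(d+3)}$.

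## I. Introduction

Wind power supplies a growing share of electricity, and much of it is traded in large portfolios. The owner of such a portfolio sells in the day-ahead market and settles its forecast error in the real-time market, and its bid shifts the price in both. This price-maker problem has traditionally been solved by bilevel programming [2], [3], which needs a model of the other participants' bids.

Singhal, Fochesato, Aolaritei, and Dörfler [1] remove that need by treating the market as a contextual bandit. Their algorithm extends contextual zooming [4] to delayed feedback. With $d$ context variables and one bid volume, its worst-case regret is $\tilde O(T^{(d+2)/(d+3)})$. The bid counts as an extra dimension, because the revenue at one volume says little about the revenue at a distant one. This cost is unavoidable for general Lipschitz rewards [4], [5] and for posted pricing [6].

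Faster rates are known under other models. Linear price impact permits regret $\tilde O(\sqrt T)$, as in pricing with linear demand [7]. Notably, [8] exploits observed outcomes in performative prediction and obtains $\tilde O(\sqrt T)$ when the decision shifts the outcome linearly. For general Lipschitz effects of a scalar decision, its worst-case bound is again $\tilde O(T^{2/3})$. Further, [9], [10] study learners that try two actions per round, which an auction does not allow.

A power market has a different structure. Its price is a nonlinear function of the bid *plus a random shock*, as in the classical models [11], [12]. A drop in load therefore has the same effect on the price as a larger sale. The market constantly runs the experiments that the WPP would like to run, but it does not say which one it has run. This raises our question: **can a price-maker learn its price impact from shocks that it never observes?**

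Econometrics offers partial tools. An unknown transformation and an unknown noise law can be estimated at the parametric rate, given smoothness and a continuously distributed regressor [13]. Matching quantiles across groups yields counterfactual outcomes [14], and iterating such matchings yields identification from discrete instruments [15], [16]. We borrow these two ideas. They do not by themselves give low regret: even with an estimator converging at the parametric rate, bidding at random and then committing costs $T^{2/3}$. The WPP must learn from its near-optimal bids alone, and these may form an arbitrary set.

**Contributions.** We answer the question affirmatively.

- We show that any set of candidate bids on a fine grid can be evaluated to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ auctions in total, while playing only those candidates. The proofs use dissociated sets [17] and a sparsity bound for graph spanners [18], [19].
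- We obtain regret $\tilde O(T^{(d+1)/(d+2)})$ with daily feedback. The exponent does not depend on the dimension of the bid. An unknown model error $\sigma$ adds only $\tilde O(\sigma T)$.
- We prove matching lower bounds, and show that the improvement is lost with revenue feedback or with step merit orders.

To our knowledge, this is the first full-information regret rate for a learner that knows neither the transformation nor the noise law.

**Outline.** Section II describes the markets and Section III states the learning problem. Section IV presents the algorithm and its regret, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Price formation in short-term power markets

### A. Day-ahead and real-time clearing

We normalize the WPP's capacity to one. As in the numerical study of [1], the WPP offers a volume $p\in[0,1]$ at its marginal cost. We assume that the offer is accepted in full. With generation $g\in[0,1]$, spot price $\lambda^S$ and imbalance price $\lambda^I$, the revenue is

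$$\ell=p\,\lambda^S+(g-p)\,\lambda^I .\tag{1}$$

Each price is the dual variable of a power balance constraint. It is therefore read off a nondecreasing merit order, at the volume that the flexible participants must supply:

$$\lambda^S=h^S(S^S+1-p),\qquad \lambda^I=h^I(S^I+p).\tag{2}$$

Here $S^S$ is the day-ahead net load when $p=1$, and $S^I$ is the system shortage when $p=0$. We call them *shocks*. The shock $S^I$ contains $-g$, so we allow arbitrary dependence between $S^S$, $S^I$ and $g$.

### B. What price distributions reveal

Consider one market with price $h(S+v)$. Suppose for now that $h$ and the distribution function $F$ of $S$ are continuous and strictly increasing. Let $G_v$ and $Q_v$ be the distribution and quantile functions of the price at volume $v$. Then

$$G_{v'}(Q_v(u))=\psi_{v-v'}(u),\qquad \psi_a(u):=F\big(F^{-1}(u)+a\big).\tag{3}$$

The merit order has cancelled. Moreover, $\psi_a\circ\psi_{a'}=\psi_{a+a'}$ and $Q_{v+a}=Q_v\circ\psi_a$. A few volumes thus determine the price distribution at every volume that can be reached by adding and subtracting their differences. Estimation errors accumulate along such chains, so the task is to keep them short.

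## III. Problem setting

We allow $M$ market stages. A bid $f$ from an arbitrary set $\mathcal F$ determines a known volume $v_m(f)\in[0,1]$ in stage $m$, and the revenue is

$$\ell=\sum_{m=1}^M q_m\big(v_m(f),g\big)\,\lambda_m .$$

The functions $q_m:[0,1]^2\to[-1,1]$ are known and 1-Lipschitz in each argument. The market (1)–(2) has $M=2$, with $v_1=1-p$, $q_1=1-v_1$, $v_2=p$ and $q_2=g-v_2$. Further stages can represent volumes allotted in advance to intraday auctions.

The contexts $x_1,\dots,x_T\in[0,1]^d$ form an arbitrary fixed sequence, with $d\ge0$, and $\|\cdot\|$ is the maximum norm. The generation $g(x,\omega)\in[0,1]$ and the prices $\lambda_m(f,x,\omega)$ depend on a hidden state $\omega$, drawn i.i.d. across rounds. In round $t$:

1. the WPP sees $x_t$;
2. it submits a bid $f_t$.

The prices and generation are disclosed at the end of each day of $W$ rounds. The shocks are never disclosed. Let $\mu(f,x)$ be the expected revenue. We use the oracle of [1], so the regret is

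$$R(T)=\sum_{t=1}^T\Big(\sup_{f\in\mathcal F}\mu(f,x_t)-\mu(f_t,x_t)\Big).$$

The following assumptions apply to each stage, and we drop the index $m$. The constant $L\ge1$ is known, while $\sigma\in[0,1]$ is not.

**Assumption 1 (One shock per stage).** There are a real shock $S(x,\omega)$ and nondecreasing functions $h_x:\mathbb R\to\mathbb R$ such that, for all $f,x,\omega$,

$$h_x\big(S(x,\omega)+v(f)-\sigma\big)\le\lambda(f,x,\omega)\le h_x\big(S(x,\omega)+v(f)+\sigma\big).$$

Both $S(\cdot,\omega)$ and $g(\cdot,\omega)$ are $L$-Lipschitz, and $h_{x'}(y)\le h_x(y+L\|x-x'\|)$ for all $x,x',y$.

**Assumption 2 (Regular shock or regular merit order).** The stage has one of two types, and the WPP knows which. For every $x$:

- **Type (a).** $\mathbb P(S\in E+a)\le L\,\mathbb P(S\in E)$ for all Borel sets $E$ and all $|a|\le1$. The merit order $h_x$ is any strictly increasing function with $|h_x|\le L$.
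- **Type (b).** All difference quotients of $h_x$ lie in $[1/L,L]$, and $|h_x(0)|\le L$. The shock takes values in $[-1,1]$ and has any distribution.

Assumption 1 says that the context determines the merit order up to a random horizontal shift and an error $\sigma$. Type (a) covers Student's t, Laplace and logistic shocks, and all densities within constant factors of these. It permits price spikes, jumps and almost flat stretches. Type (b) asks that the price sensitivity be bounded away from zero and infinity. It permits shocks with atoms, gaps or no randomness at all. Neither type makes the revenue concave.

## IV. Online bidding algorithm

The algorithm partitions the context space and eliminates bids in each cell, following [20], [21]. The new ingredient is the way in which it evaluates the surviving bids.

Throughout, $T\ge2$ and $\kappa=\lceil4\log T\rceil$. The letter $C$ denotes constants that depend only on $L$, $M$ and $d$, and may change from line to line. The constants $C_0$ and $C_1$ are fixed in Appendix A.

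### A. Algorithm description

Let $K=\lceil T^{1/(d+2)}\rceil$ and split $[0,1]^d$ into $K^d$ equal cubes. Let $\bar v_m(f)$ be $v_m(f)$ rounded down to a multiple of $1/K$. The initial candidate set $\mathcal A_1$ contains one bid for each attainable vector $(\bar v_m(f))_m$.

> **Algorithm 1.** Each cube runs the following phases $k=1,2,\dots$ on the rounds whose context it contains.
>
> 1. Set $\varepsilon=2^{-k}$.
> 2. For each stage $m$ in turn, run the routine for its type on $V=\{\bar v_m(f):f\in\mathcal A_k\}$. It returns estimates $\hat\mu_m(v)$ for $v\in V$.
> 3. Set $\hat\mu(f)=\sum_m\hat\mu_m(\bar v_m(f))$. Let $\mathcal A_{k+1}$ contain the bids in $\mathcal A_k$ whose estimate is within $2MC_1\kappa^3\varepsilon$ of the largest.

To *play* a volume $v$ means to submit a bid in $\mathcal A_k$ with $\bar v_m(f)=v$. The routines collect data in batches. After a batch, the cube submits arbitrary bids from $\mathcal A_k$ until the day ends, and discards those observations.

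Each batch plays a base volume $v_1$ exactly $N=\kappa\varepsilon^{-2}$ times, giving observations $(\lambda_i,g_i)$. From here on, subscripts on $v$ index played volumes within one stage. The routine estimates the price $\hat\lambda_i(v)$ that the $i$th of these auctions would have had at volume $v$, and returns

$$\hat\mu_m(v)=\frac1N\sum_{i=1}^Nq_m(v,g_i)\,\hat\lambda_i(v).\tag{4}$$

Working auction by auction preserves the dependence between price and wind. We write $\hat G$ and $\hat Q$ for empirical distribution and quantile functions of prices, with $\hat Q(0)$ the smallest observation.

**Routine (a).** Let $v_1=\min V$. Choose a maximal set $D\subseteq V-v_1$ whose subsets all have different sums, that is, a maximal dissociated set. In a single batch, play $v_1$ and each $v_1+a$, $a\in D$, exactly $N$ times. Following (3), set

$$\hat\psi_a=\hat G_{v_1}\circ\hat Q_{v_1+a},\qquad \hat\psi_{-a}=\hat G_{v_1+a}\circ\hat Q_{v_1}.$$

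Appendix A shows that $|D|\le C\kappa$. It also shows that every $v\in V$ can be written as $v_1+a_1+\dots+a_n$, with $n\le|D|$, each $a_j\in\pm D$, and all sums $a_1+\dots+a_j$ in $[-1,1]$. Use

$$\hat\lambda_i(v)=\hat Q_{v_1}\circ\hat\psi_{a_n}\circ\dots\circ\hat\psi_{a_1}\circ\hat G_{v_1}(\lambda_i).$$

Thus only logarithmically many candidates are sampled.

**Routine (b).** Here a few volumes may not suffice, because a concentrated shock reveals only a small part of the merit order. However, it reveals that part after few observations. The routine hedges over all degrees of concentration by giving the $j$th volume a budget proportional to $1/j$.

Start with $U=V$, and repeat the following batch until $U$ is empty.

1. Draw $v_1,\dots,v_J$ independently and uniformly from $U$, where $J=\varepsilon^{-2}$. Play $v_j$ exactly $\lceil N/j\rceil$ times, and call these rounds *experiment* $j$.
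2. Let $\delta_j=\varepsilon\sqrt j$. For $u\in(\delta_j,1-\delta_j)$, set
$$Q_j^\pm(u)=\hat Q_j(u\pm\delta_j)\pm L\varepsilon .$$
3. Let $\mathcal H$ be the set of plausible inverse merit orders. These are the functions $H:\mathbb R\to\mathbb R$ with difference quotients in $[1/L,L]$ such that
$$H(Q_j^-(u))-v_j\le H(Q_{j'}^+(u))-v_{j'}\tag{5}$$
for all $j,j',u$ at which both sides are defined. If $\mathcal H$ is empty, start the next batch.
4. Set $\hat\lambda_i^H(v)=H^{-1}\big(H(\lambda_i)+v-v_1\big)$ and
$$\operatorname{wid}(v)=\frac1N\sum_{i=1}^N\Big(\sup_{H\in\mathcal H}\hat\lambda_i^H(v)-\inf_{H\in\mathcal H}\hat\lambda_i^H(v)\Big).$$
5. For each $v\in U$ with $\operatorname{wid}(v)\le C_0\kappa^3\varepsilon$, compute (4) from any $H\in\mathcal H$ and remove $v$ from $U$.

The conditions (5) are finitely many bounds on differences of values of $H$. Testing feasibility and bounding such differences are therefore shortest-path problems.

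### B. Regret analysis

**Theorem 1 (Regret bound).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\,R(T)\le C\log^6T\,\Big(T^{\frac{d+1}{d+2}}+\sigma T+WT^{\frac d{d+2}}\Big).$$

The proof is in Appendix A. For $\sigma=0$ and fixed $W$, the worst-case exponent of [1] drops from $2/3$ to $1/2$ without contexts. With the three context variables used in [1], it drops from $5/6$ to $4/5$. Additional market stages change only the constant.

## V. Limits of learning

The next result shows that the rate is optimal and identifies what it relies on.

**Theorem 2 (Lower bounds).** *Consider the two-stage market with revenue (1), and let $L$ exceed an absolute constant. There is $c=c(d)>0$ such that the following holds for all large $T$, every $W$ and every algorithm. In each case below, some context sequence and some market, satisfying Assumption 1 and having $L$-Lipschitz $\mu$, force the stated expected regret.*

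| Case | Market | Feedback | Regret at least |
|---|---|---|---|
| (i) | type (b), $\sigma=0$ | prices, generation, shocks and merit orders | $cT^{\frac{d+1}{d+2}}$ |
| (ii) | type (b), given $\sigma$ | prices and generation | $c\min\{\sigma T,T^{\frac{d+2}{d+3}}\}$ |
| (iii) | type (b), $\sigma=0$ | revenue only | $cT^{\frac{d+2}{d+3}}$ |
| (iv) | type (a) with $h_x$ merely nondecreasing, $\sigma=0$ | prices and generation | $cT^{\frac{d+2}{d+3}}$ |

The proof, in Appendix B, adapts the hidden-bump arguments of [4]–[6].

By (i), disclosing the shocks and merit orders would not improve the exponent in Theorem 1. By (iii), no algorithm that uses only revenue, including that of [1], can attain it. By (iv), the bid format matters: under type (a), an arbitrarily small positive slope separates the rate $\sqrt T$ from the rate $T^{2/3}$ of step merit orders.

Now fix $W$ and consider the two-stage markets that satisfy both assumptions and have $L$-Lipschitz $\mu$. Their minimax regret is

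$$\tilde\Theta\Big(T^{\frac{d+1}{d+2}}+\min\big\{\sigma T,\;T^{\frac{d+2}{d+3}}\big\}\Big).$$

The lower bound combines (i) and (ii). For the upper bound, use Algorithm 1 if $\sigma\le T^{-1/(d+3)}$ and the algorithm of [1] otherwise.

## VI. Conclusion

We showed that a price-maker who watches clearing prices can learn at the full-information rate, without a parametric model of the merit order or the shocks.

The guarantee concerns worst-case rates. Its constants and logarithmic factors are not optimized, and we have not tested the algorithm on market data. On benign instances, the zooming bound of [1] may be smaller. Price noise that is not a shift of the merit order is charged to $\sigma$, and it would be valuable to know whether independent, mean-zero noise costs less. Other open cases are general price-volume curves, and strictly increasing Lipschitz merit orders with arbitrary shocks and no lower bound on the slope.

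## References

[1] S. Singhal, M. Fochesato, L. Aolaritei, and F. Dörfler, "Learn to bid as a price-maker wind power producer," arXiv:2503.16107, 2025.

[2] M. Zugno, J. M. Morales, P. Pinson, and H. Madsen, "Pool strategy of a price-maker wind power producer," *IEEE Trans. Power Syst.*, 2013.

[3] L. Baringo and A. J. Conejo, "Strategic offering for a wind power producer," *IEEE Trans. Power Syst.*, 2013.

[4] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[5] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," *NIPS*, 2004.

[6] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[7] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, 2014.

[8] M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner, "Regret minimization with performative feedback," *ICML*, 2022.

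[9] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

[10] K. Eldowa and P. Gaillard, "Contextual non-convex bandit optimization with two-point feedback," arXiv:2611.18965, 2026.

[11] P. Klemperer and M. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, 1989.

[12] M. T. Barlow, "A diffusion model for electricity prices," *Math. Finance*, 2002.

[13] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable," *Econometrica*, 1996.

[14] S. Athey and G. W. Imbens, "Identification and inference in nonlinear difference-in-differences models," *Econometrica*, 2006.

[15] A. Torgovitsky, "Identification of nonseparable models using instruments with small support," *Econometrica*, 2015.

[16] X. D'Haultfœuille and P. Février, "Identification of nonseparable triangular models with discrete instruments," *Econometrica*, 2015.

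[17] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[18] B. Haeupler, D. E. Hershkowitz, and Z. Tan, "Parallel greedy spanners," arXiv:2304.08892, 2023.

[19] G. Bodwin, B. Haeupler, D. E. Hershkowitz, and Z. Tan, "Simple length-constrained expander decompositions," arXiv:2510.10227, 2025.

[20] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[21] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, 2013.

[22] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.

## Appendix A. Proof of Theorem 1

We use Hoeffding's inequality and two other known results.

**DKW inequality** [22]. If $\hat F$ is the empirical distribution function of $n$ i.i.d. samples from any $F$, then $\mathbb P(\|\hat F-F\|_\infty>\delta)\le2e^{-2n\delta^2}$.

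**Sparsity lemma** [19, Theorem 1.3]. Let $s\ge2$. Consider a sequence of matchings on $\nu$ vertices. Suppose that the endpoints of each edge are at distance greater than $s$ in the union of the earlier matchings. Then the union of all the matchings has arboricity $O(s\nu^{2/s})$, and hence $O(s\nu^{1+2/s})$ edges.

### 1) Reduction to one context

Fix a cube and a point $x_c$ in it. We extend the cube's sequence of rounds indefinitely, so that every batch is completed. Given the past, the states $\omega_t$ in a batch are i.i.d. and independent of the volumes drawn for it.

For a given stage, write $h=h_{x_c}$, $S_t=S(x_c,\omega_t)$ and $\bar g_t=g(x_c,\omega_t)$. Let $F$ and $s$ be the distribution and quantile functions of $S_t$. Define

$$\bar\mu_m(v)=\mathbb E\big[q_m(v,\bar g_t)\,h(S_t+v)\big],\qquad \tau=\sigma+3L/K .$$

By Assumption 1, any bid with rounded volume $v$, at any context in the cube, satisfies

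$$h(S_t+v-\tau)\le\lambda_t\le h(S_t+v+\tau),\qquad|g_t-\bar g_t|\le\tau .\tag{6}$$

For type (a), averaging $\mathbb P(S\in E)\le L\,\mathbb P(S\in E+a)$ over $a\in[0,1]$ shows that $S$ has a density bounded by $L$. Since $h$ is monotone and bounded, it follows that $\mathbb E[h(S_t+v+\tau)-h(S_t+v-\tau)]\le C\tau$. For type (b), the same bound holds because $h$ is Lipschitz. In both cases $|h(S_t+v)|\le3L$. Hence, for every bid $f$ and every $x$ in the cube,

$$\Big|\mu(f,x)-\sum_m\bar\mu_m(\bar v_m(f))\Big|\le C\tau.\tag{7}$$

**Proposition 1.** *Suppose $\varepsilon\ge\tau$. Given the past, with probability at least $1-CT^{-2}$, either routine stops within $\kappa$ batches of at most $C\kappa^2\varepsilon^{-2}$ rounds each, and $|\hat\mu_m(v)-\bar\mu_m(v)|\le C_1\kappa^3\varepsilon$ for all $v\in V$.*

Note that $\varepsilon\ge\tau$ implies $\varepsilon^{-2}\le K^2\le4T$. In any batch, Hoeffding's inequality shows that $\frac1N\sum_iq_m(v,\bar g_i)h(S_i+v)$ is within $C\varepsilon$ of $\bar\mu_m(v)$ at all $K+1$ grid volumes, except with probability $CT^{-3}$. By (4) and (6), the accuracy claim therefore follows, for a large enough $C_1$, from

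$$\frac1N\sum_{i=1}^N\big|\hat\lambda_i(v)-h(S_i+v)\big|\le C\kappa^3\varepsilon.\tag{8}$$

We use two elementary facts below. First, the price bounds in (6) also hold between order statistics. Second, suppose that the shocks of an experiment have $\|\hat F-F\|_\infty\le\delta$. Then their empirical quantile function $\hat s$ satisfies

$$s(u-\delta)\le\hat s(u)\le s(u+\delta),\qquad \hat s(u-\delta)\le s(u)\le\hat s(u+\delta),\tag{9}$$

where each inequality holds whenever its arguments lie in $(0,1)$.

### 2) Proof of Proposition 1 for type (a)

*Short chains.* The subset sums of $D$ are distinct multiples of $1/K$ in $[0,|D|]$. Thus $2^{|D|}\le K|D|+1$, which gives $|D|\le C\kappa$ and the bound on the batch size.

Let $a\in(V-v_1)\setminus D$. By maximality, two different subsets of $D\cup\{a\}$ have the same sum. After their common elements are cancelled, $a$ must remain in one of them. So every element of $V-v_1$ is a signed sum of distinct elements of $D$.

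Order the terms by taking a negative one whenever the running sum is nonnegative and one remains, and a positive one otherwise. Each term has size at most one and the total lies in $[0,1]$, so all partial sums lie in $[-1,1]$.

*One link.* The function $F$ is $L$-Lipschitz. It is strictly increasing, since all translates of a null interval would be null. Set $s(u)=-\infty$ for $u\le0$ and $s(u)=\infty$ for $u\ge1$, and extend $h$ and $F$ by their limits. By Assumption 2, $\psi_a$ is $L$-Lipschitz for $|a|\le1$, and thus $L^2$-Lipschitz for $|a|\le2$.

By DKW, the shocks at every played volume have $\|\hat F-F\|_\infty\le\varepsilon$, except with probability $CT^{-3}$. On this event, (6) and (9) give, for each played volume $v$, all $u\in[0,1]$ and all $y\in[-\infty,\infty]$,

$$h\big(s(u-\varepsilon)+v-\varepsilon\big)\le\hat Q_v(u)\le h\big(s(u+\varepsilon)+v+\varepsilon\big),\tag{10}$$

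$$\big|\hat G_v(h(y))-F(y-v)\big|\le2L\varepsilon.\tag{11}$$

For (11), note that $\lambda_t\le h(y)$ follows from $S_t+v+\varepsilon\le y$. It also implies $S_t+v-\varepsilon\le y$, because $h$ is strictly increasing.

Substituting (10) into (11), and using the Lipschitz bounds on $F$ and $\psi_a$, yields

$$\|\hat\psi_a-\psi_a\|_\infty\le4L\varepsilon\qquad\text{for all }a\in\pm D.$$

*The whole chain.* Fix $v\in V$ and a base observation $i$. Put $\hat u_0=\hat G_{v_1}(\lambda_i)$ and $\hat u_j=\hat\psi_{a_j}(\hat u_{j-1})$. By (6) and (11), $|\hat u_0-F(S_i)|\le3L\varepsilon$.

Let $t_j=a_{j+1}+\dots+a_n$, so that $|t_j|\le2$. Since $\psi_{t_{j-1}}=\psi_{t_j}\circ\psi_{a_j}$,

$$\big|\psi_{t_j}(\hat u_j)-\psi_{t_{j-1}}(\hat u_{j-1})\big|\le L^2\big|\hat\psi_{a_j}(\hat u_{j-1})-\psi_{a_j}(\hat u_{j-1})\big|\le4L^3\varepsilon .$$

Summing over $j$ shows that $\hat u_n$ is within $C\kappa\varepsilon$ of $U_i:=F(S_i+v-v_1)$.

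Let $Q(u)=h(s(u)+v_1)$, so that $Q(U_i)=h(S_i+v)$. By (10) and the Lipschitz bound on $F$, we have $Q(u-2L\varepsilon)\le\hat Q_{v_1}(u)\le Q(u+2L\varepsilon)$. Hence, for a deterministic $\delta\le C\kappa\varepsilon$,

$$\big|\hat\lambda_i(v)-h(S_i+v)\big|\le Q(U_i+\delta)-Q(U_i-\delta).$$

The $U_i$ are i.i.d., and their density is at most $L$ by Assumption 2. Since $Q$ is monotone and $|Q|\le L$, the right side has mean at most $4L^2\delta$. Hoeffding's inequality and a union bound over $v$ give (8). ∎

### 3) Proof of Proposition 1 for type (b)

A batch has at most $N(1+\log J)+J\le C\kappa^2\varepsilon^{-2}$ rounds. Call it *clean* if the shocks of each experiment $j$ have $\|\hat F-F\|_\infty\le\delta_j$. By DKW, this fails with probability at most $2JT^{-8}\le CT^{-3}$.

*Accuracy.* By (6), each observed price is within $L\varepsilon$ of $h(S_t+v_j)$. In a clean batch, (9) therefore gives

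$$Q_j^-(u)\le h(s(u)+v_j)\le Q_j^+(u).$$

Thus $h^{-1}\in\mathcal H$. For $H=h^{-1}$, (6) gives $|\hat\lambda_i^H(v)-h(S_i+v)|\le L\varepsilon$. So for any $H\in\mathcal H$, the left side of (8) is at most $\operatorname{wid}(v)+L\varepsilon$. Every removed volume therefore satisfies (8). It remains to show that $U$ empties quickly.

*The error of a plausible model.* For $H\in\mathcal H$, let $\alpha(y)=H(h(y))-y$. This function is $L^2$-Lipschitz. By (6), $H(\lambda_i)$ is within $L^2\varepsilon$ of $S_i+v_1+\alpha(S_i+v_1)$. Since $H^{-1}$ is $L$-Lipschitz,

$$\big|\hat\lambda_i^H(v)-h(S_i+v)\big|\le L\big|\alpha(S_i+v)-\alpha(S_i+v_1)\big|+L^3\varepsilon.\tag{12}$$

*A graph at each scale.* Fix a power of two $r\in[\varepsilon,1/2]$. We define a bipartite graph $\Gamma_r$ with two kinds of vertices:

- *bins* $B=[z,z+r)$, for $z\in r\mathbb Z\cap[-1,1]$, with masses $w_B=\mathbb P(S_t\in B)$;
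- *positions* $y\in r\mathbb Z\cap[-1,2]$.

There are $\nu\le6/r$ vertices. Let $y(B,v)=z+r\lfloor v/r\rfloor$. Say that experiment $j$ *resolves* $B$ if $w_B\ge5\delta_j$, and in that case join $B$ to $y(B,v_j)$. The graph depends only on $F$ and $v_1,\dots,v_J$.

Suppose that the batch is clean and that $j$ resolves $B$. Put $u=F(z-)+w_B/2$. Then $s(u\pm2\delta_j)\in B$, so (6) and (9) give

$$h(z+v_j)-2L\varepsilon\le Q_j^-(u)\le Q_j^+(u)\le h(z+r+v_j)+2L\varepsilon .$$

Both numbers $H(Q_j^\pm(u))-v_j$ are thus within $3L^2r$ of $z+\alpha(z+v_j)$. If $j'$ also resolves $B$, applying (5) in both directions yields

$$|\alpha(z+v_j)-\alpha(z+v_{j'})|\le6L^2r .$$

Consequently, the values of $\alpha$ at any two neighbors of a bin differ by at most $8L^2r$.

Call $B$ *good for $v$* if $w_B\ge5\varepsilon$ and $\Gamma_r$ has a path of length at most $\kappa$ from $B$ to $y(B,v)$. Otherwise call it *bad*. A good bin is resolved by experiment 1, so a path of length at most $\kappa+1$ joins $y(B,v_1)$ to $y(B,v)$. Also, $|\xi+v-y(B,v)|\le2r$ for all $\xi\in B$ and all $v$. Therefore, if $B$ is good for $v$,

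$$|\alpha(\xi+v)-\alpha(\xi+v_1)|\le C\kappa r\qquad\text{for all }\xi\in B\text{ and }H\in\mathcal H.\tag{13}$$

*Bad bins have little mass.* Draw $v$ uniformly from $U$, independently of the batch. We claim that

$$\mathbb E\sum_{B\text{ bad for }v}w_B\le C\kappa\varepsilon/r.\tag{14}$$

Bins with $w_B<5\varepsilon$ contribute at most $30\varepsilon/r$. Group the others into classes $5\varepsilon2^k\le w_B<10\varepsilon2^k$, for $k\ge0$. If class $k$ is nonempty, then $4^k\le J$, and experiments $1,\dots,4^k$ resolve all its bins.

Fix such a class, and extend $v_1,v_2,\dots$ to an infinite i.i.d. sequence. Let $E_j$ consist of the pairs $\{B,y(B,v_j)\}$ with $B$ in the class. This is a matching, because translation by $r\lfloor v_j/r\rfloor$ is injective. Let $E_j'\subseteq E_j$ contain the pairs at distance greater than $\kappa$ in $E_1\cup\dots\cup E_{j-1}$.

The sparsity lemma applies to $E_1',E_2',\dots$. Since $\nu^{2/\kappa}\le C$, it gives

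$$\sum_j|E_j'|\le C\kappa/r .$$

Moreover, $\mathbb E|E_j'|$ is nonincreasing in $j$. Indeed, deleting $E_1$ can only increase distances, and the $v_j$ are i.i.d. Hence

$$\mathbb E\,|E'_{4^k+1}|\le C\kappa4^{-k}/r .$$

The graph $\Gamma_r$ contains $E_1\cup\dots\cup E_{4^k}$, and $v$ is a fresh draw. So this also bounds the expected number of bad bins in class $k$. Multiplying by $10\varepsilon2^k$ and summing over $k$ proves (14).

*Combining the scales.* Let $\rho(\xi,v)$ be the smallest scale at which the bin containing $\xi$ is good for $v$. Set $\rho=1$ if there is no such scale. Summing a geometric series gives

$$\rho(\xi,v)\le\varepsilon+\sum_r r\,\mathbf 1\{\text{the bin of }\xi\text{ at scale }r\text{ is bad for }v\}.$$

There are at most $\kappa$ scales, and $S_i$ is independent of $v$ and of the graphs. Hence (14) gives $\mathbb E\rho(S_i,v)\le C\kappa^2\varepsilon$.

In a clean batch, (12) and (13) yield

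$$\operatorname{wid}(v)\le\frac{C\kappa}N\sum_{i=1}^N\rho(S_i,v).$$

When $\rho=1$, we use the Lipschitz bound on $\alpha$ in place of (13). Thus $\mathbb E[\operatorname{wid}(v)\mathbf 1_{\rm clean}]\le C_2\kappa^3\varepsilon$, where $C_2$ does not depend on $C_0$.

Take $C_0=3C_2$. By Markov's inequality, the set $U'$ left after the batch satisfies $\mathbb E[|U'|\mathbf 1_{\rm clean}]\le|U|/3$, given the past. The probability that $\kappa$ batches are all clean and leave $U$ nonempty is therefore at most $(K+1)3^{-\kappa}\le CT^{-3}$. A union bound over these batches completes the proof. ∎

### 4) Summing the regret

If $\tau>1/2$, the theorem is trivial. Otherwise, let $k^*$ be the last phase with $2^{-k}\ge\tau$, so that $k^*\le\kappa$. With probability at least $1-C\kappa T^{-2}$, the conclusion of Proposition 1 holds for all stages in all phases up to $k^*$. The complementary events contribute at most $C$ to the total expected regret.

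On this event, a maximizer of $\sum_m\bar\mu_m(\bar v_m(f))$ over $\mathcal A_1$ survives these phases. For $k\le k^*$, every bid in $\mathcal A_{k+1}$ is within $4MC_1\kappa^32^{-k}$ of that maximum.

By (7), a round in phase $k\le k^*$ has regret at most $C\kappa^32^{-k}$. Including the waiting rounds, this phase lasts at most $C\kappa(\kappa^24^k+W)$ rounds. Every later round has regret at most $C\kappa^3\tau$. This holds however the routines behave after phase $k^*$, because the candidate sets are nested and nonempty. For this reason, $\sigma$ need not be known.

A cube visited $n$ times thus contributes at most $C\kappa^6(\tau^{-1}+W+n\tau)$. Summing over the cubes gives

$$\mathbb E\,R(T)\le C\kappa^6\big(K^{d+1}+WK^d+T/K+\sigma T\big).$$

Substituting $K=\lceil T^{1/(d+2)}\rceil$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We may assume that feedback is immediate, since this only helps the algorithm.

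**Contexts.** For an integer $n$ chosen below, let $b=1/(8n)$. Split $[0,1]^d$ into $n^d$ equal cubes. Present each center $x_c$ for $T_0=\lfloor T/n^d\rfloor$ consecutive rounds, and ignore the remaining rounds. We perturb a base market independently near each center. Earlier centers carry no information about later ones, so it suffices to bound the average regret at one center, given the earlier rounds.

**Base market for (i)–(iii).** Let $g=0$ and $S^S=0$. Let the spot price be

$$P(p)=\begin{cases}5-p,&p\le1/2,\\ 2/p+p,&p\ge1/2.\end{cases}$$

The corresponding merit order $y\mapsto P(1-y)$ has slopes in $[1,7]$. We extend it with slope one outside $[0,1]$.

Let $\lambda^I=Z+p$, where $Z$ has density $2\cos^2(\pi z)$ on $[-1/2,1/2]$. The expected revenue $\mu_0(p)=p(P(p)-p)$ increases on $[0,1/2]$ and equals 2 on $[1/2,1]$.

The square root of the density of $Z$ has a derivative with squared $L^2$ norm $\pi^2$. Hence the laws of $Z$ and $Z+a$ have Hellinger affinity at least $1-5a^2$. Two laws with affinity $A$ have total variation distance at most $\sqrt{1-A^2}$.

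**Case (i).** Take $n=\lceil2T^{1/(d+2)}\rceil$ and

$$S^I=Z+\sum_c\zeta_c\,(b-\|x-x_c\|)_+,$$

with independent uniform signs $\zeta_c$. Then $\mu(p,x_c)=\mu_0(p)-\zeta_cbp$. A bid $p\ge3/4$ loses at least $b/4$ if $\zeta_c=1$, and a bid $p<3/4$ loses at least $b/4$ if $\zeta_c=-1$.

The laws of the $T_0$ shocks under the two signs are within total variation distance $\sqrt{40T_0b^2}\le1/2$. Each round therefore has average regret at least $b/16$, and the total is at least $cT/n$.

**Markets for (ii)–(iv).** Split $[1/2,1]$ into $n$ equal *slots*, each of length $4b$. Let $p_c$ be the midpoint of a uniformly random slot, and set

$$\phi(p,x)=\sum_c\Big(b-\tfrac12|p-p_c|-\|x-x_c\|\Big)_+ .$$

- In (ii), change the imbalance price to $Z+p-\phi(p,x)$. Assumption 1 holds provided that $b\le\sigma$.
- In (iii), change the spot price to $P(p)+\phi(p,x)$. The merit order has slopes in $[1/2,15/2]$, and $\sigma=0$.

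In both cases the revenue is $\mu_0(p)+p(\phi-Z)$.

In (iv), let $g=0$ and $h^I=0$, with a Laplace real-time shock. Let $h^S(y)=\mathbf 1\{y\ge1\}$, so that $\lambda^S=\mathbf 1\{S^S\ge p\}$. At context $x$, let

$$\mathbb P(S^S\ge z)=\begin{cases}1-\frac12e^{z-1/2},&z\le1/2,\\[2pt] \frac1{4z}+\frac14\phi(z,x),&1/2\le z\le1,\\[2pt] \frac14e^{1-z},&z\ge1.\end{cases}$$

The density lies in $[1/8,9/8]$ on $[1/2,1]$, and is within constant factors of $e^{-|z|}$ everywhere. So the shock condition of type (a) holds. Generating $S^S$ from a common uniform quantile makes it 2-Lipschitz in $x$. The expected revenue increases on $[0,1/2]$ and equals $(1+p\phi)/4$ on $[1/2,1]$.

In all three cases, $\mu$ is Lipschitz with an absolute constant, and the following holds at $x_c$:

- A bid outside the chosen slot loses at least $b/8$, and its feedback has the same law as without the bump.
- For a bid inside the slot, the feedback laws with and without the bump have affinity at least $1-5b^2$.

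In (iv), the second statement compares two Bernoulli laws whose parameters lie in $[1/4,3/4]$ and differ by at most $b/4$.

**Finding the slot.** Let $\mathbb P_0$ be the law without a bump at $x_c$, and $\mathbb P_j$ the law with the bump in slot $j$. Let $A_j$ be the event that slot $j$ is played at least $k=\lceil8T_0/n\rceil$ times at this center. Counting rounds gives

$$\frac1n\sum_j\mathbb P_0(A_j)\le\frac18 .$$

Stop the history at the $k$th play of slot $j$, or at the end of the $T_0$ rounds. By backward induction over the rounds, its laws under $\mathbb P_0$ and $\mathbb P_j$ have affinity at least $(1-5b^2)^k$. If $n\ge4T^{1/(d+3)}$, then $k\le n^2/8+1$, so

$$|\mathbb P_j(A_j)-\mathbb P_0(A_j)|\le\sqrt{10kb^2}\le1/4 .$$

Thus, with probability at least $5/8$, the chosen slot is played fewer than $k$ times. If $n\ge32$ and $T_0\ge4$, then $k\le T_0/2$. The average regret at each center is then at least $\frac58\cdot\frac{T_0}2\cdot\frac b8$, and the total is at least $cT/n$.

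For (iii) and (iv), take $n=\lceil4T^{1/(d+3)}\rceil$. For (ii), we may assume $\sigma\ge T^{-1/(d+2)}$, since otherwise (i) implies the claim. Then take $n=\lceil\max\{4T^{1/(d+3)},1/\sigma\}\rceil$, which ensures $b\le\sigma$. In each case, $n\ge32$ and $T_0\ge4$ for large $T$.

Some realization of the perturbations attains at least the average regret, which proves Theorem 2. ∎
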